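\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}

\title{Support vectors and Radon points: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A hard-margin support vector machine (SVM) places the widest possible slab between two classes of points in $\R^n$.
Adams, Farnell, and Story proved that a separating hyperplane is optimal exactly when the convex hulls of its positive and negative support vectors have intersecting projections onto it.
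For data in strong general position, they also proved that
(a) the intersection is one point,
(b) small perturbations preserve the support vectors,
(c) there are no more than $n+1$ support vectors, and
(d) each count from $2$ to $n+1$ occurs.
We give a short, self-contained proof of all of these statements.
The optimality criterion is the equality case of one inequality.
Statements (a)--(c) then follow from one lemma, which says that a point of the intersection must use every support vector.
\end{abstract}

\maketitle

\section{Introduction}

Given two linearly separable classes of points in $\R^n$, a hard-margin support vector machine (SVM) selects the widest slab that fits between them.
The hyperplane in the middle of the slab is the classifier, and the data points on the two walls are the \emph{support vectors}.

Radon's theorem concerns pairs of point sets whose convex hulls meet, and a common point of the hulls is called a \emph{Radon point}.
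Adams, Farnell, and Story~\cite{AFS} found that such points detect the SVM solution.
Their main theorem says that a separating hyperplane is optimal if and only if its positive and negative support vectors, once projected onto it, have a Radon point.
They refine this for data in strong general position: the Radon point is unique, the support vectors are stable under perturbation, and their possible numbers are exactly $2,\ldots,n+1$.

In this paper, we prove the theorem and all of these refinements under the original hypotheses.
For the theorem, we observe that a slab is no wider than a segment crossing it, and that a Radon point is precisely a case of equality.
The classical closest-point argument shows that equality occurs, so the Karush--Kuhn--Tucker (KKT) theorem is not needed.
The larger saving is in the refinements.
Uniqueness, stability, and the bound $n+1$ have three separate proofs in~\cite{AFS}.
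We derive all three from the fact that no support vector can have weight zero in a Radon point.
A second choice of weights would let us slide some weight to zero, and a failure of stability would produce a zero weight in the limit.
We use no Gram determinants, no formula for the optimal hyperplane, and no Zariski topology.

\section{Background on maximum margins}

We first fix notation, and then describe earlier approaches.
See~\cite{Vapnik} for a general account of SVMs.

\subsection{Preliminaries}

Let $X=\{\bx_1,\ldots,\bx_m\}\subseteq\R^n$ have labels $y_i\in\{1,-1\}$, which divide it into non-empty classes $X_+$ and $X_-$.
For a unit vector $\bw$, put
\[
h_+(\bw)=\min_{\bx\in X_+}\bw\cdot\bx,\qquad
h_-(\bw)=\max_{\bx\in X_-}\bw\cdot\bx,\qquad
\mu(\bw)=h_+(\bw)-h_-(\bw).
\]
The set $X$ is \emph{linearly separable} if $\mu(\bw)>0$ for some $\bw$.
Each such $\bw$ determines two \emph{walls} $H_\pm=\{\bx~|~\bw\cdot\bx=h_\pm(\bw)\}$ and a \emph{separating hyperplane} $H$ midway between them.
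The \emph{margin} of $H$ is the distance $\mu(\bw)$ between the walls, and its \emph{support vectors} are the points of $C_+=X_+\cap H_+$ and $C_-=X_-\cap H_-$.
We call $H$ \emph{optimal} if $\bw$ maximizes $\mu$.

We write $\conv(T)$ for the convex hull of $T$.
A \emph{$k$-flat} is an affine subspace of dimension $k$.

\subsection{Earlier approaches}

The two proofs of the optimality criterion that we know, \cite[Theorem~4.2]{AFS} and the recent one of Hajnal~\cite[Appendix]{Hajnal}, build the Radon point from KKT multipliers.
Our inequality~\eqref{eq:chain} is used in~\cite{AFS} for the converse direction only, which the authors credit to a referee.
It is classical that the largest margin equals the distance between the convex hulls of the classes; see Bennett and Bredensteiner~\cite{BB} and Keerthi et al.~\cite{Keerthi}.
We include the usual closest-point proof of that fact, and claim no novelty for it.

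Stability is proved in~\cite{AFS} by inverting a Gram matrix, so as to write the solution as a rational function of the data.
For SVMs without an offset, Soudry et al.~\cite[Lemma~12]{Soudry} use a similar formula to show that, for almost every dataset, the multipliers of the support vectors are unique and positive.
In nonlinear programming such positivity is called strict complementarity, and it is commonly combined with linear independence and the implicit function theorem to obtain stability~\cite{Fiacco}.

These arguments need linear independence at the outset.
We instead prove positivity first, for every choice of weights.
In Vapnik's terminology~\cite{Vapnik}, we show that all support vectors are \emph{essential}.
After that, two standard devices suffice: sliding weights until one vanishes, as in the proof of Carath\'eodory's theorem, and taking a limit of optimal solutions, as in Berge's maximum theorem~\cite{Berge}.

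\section{Radon points and optimal hyperplanes}

By Radon's theorem~\cite{Radon}, any $n+2$ points in $\R^n$ can be split into two sets with intersecting convex hulls; see also~\cite{Matousek}.
We will not use that theorem, but it explains the following terminology from~\cite{AFS}.

\begin{definition}
Let $H$ be a separating hyperplane, and let $\rho\colon\R^n\to H$ be the orthogonal projection.
The \emph{Radon points} of $H$ are the elements of $\rho(\conv(C_+))\cap\rho(\conv(C_-))$.
\end{definition}

We now prove the main theorem.
Figure~\ref{fig:slab} illustrates the argument.

\begin{figure}[htb]
\centering
\begin{tikzpicture}[scale=0.9]
\foreach \s/\m/\c in {0/0.3/0.7, 6.5/0/1}{
\begin{scope}[xshift=\s cm]
\fill[gray!15] (-2,{\c-2*\m})--(2,{\c+2*\m})--(2,{-1+2*\m})--(-2,{-1-2*\m})--cycle;
\draw[dashed] (-2,{\c-2*\m})--(2,{\c+2*\m}) node[right]{$H_+$};
\draw[dashed] (-2,{-1-2*\m})--(2,{-1+2*\m}) node[right]{$H_-$};
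\draw[red,thick] (-1,1)--(1,1);
\draw[thick] (0,-1) node[below]{$\bq$}--(0,1) node[above]{$\bp$};
\fill[red] (-1,1) circle (2.5pt) (1,1) circle (2.5pt);
\fill[blue] (0,-1) circle (2.5pt);
\end{scope}}
\end{tikzpicture}
\caption{Two slabs separating the same three points.
Neither is wider than the segment from $\bq$ to $\bp$.
On the right, the segment is perpendicular to the slab and ends on its walls, so it projects to a Radon point.}
\label{fig:slab}
\end{figure}

\begin{theorem}[{\cite[Theorem~4.2]{AFS}}]\label{thm:main}
Let $X\subseteq\R^n$ be finite and linearly separable.
A separating hyperplane is optimal if and only if it has a Radon point.
\end{theorem}

\begin{proof}
Let $H$ be a separating hyperplane with unit normal $\bw$.
For all $\bp\in\conv(X_+)$ and $\bq\in\conv(X_-)$, we have
\begin{equation}\label{eq:chain}
\mu(\bw)\le\bw\cdot(\bp-\bq)\le\|\bp-\bq\|.
\end{equation}
The first inequality holds because $\bw\cdot\bp$ is an average of numbers that are at least $h_+(\bw)$, and $\bw\cdot\bq$ is an average of numbers that are at most $h_-(\bw)$.
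It is an equality exactly when $\bp\in\conv(C_+)$ and $\bq\in\conv(C_-)$.
Since $\bw\cdot(\bp-\bq)>0$, the second is an equality exactly when $\bp-\bq$ is a multiple of $\bw$, that is, when $\rho(\bp)=\rho(\bq)$.
So $H$ has a Radon point if and only if $\mu(\bw)=\|\bp-\bq\|$ for some such pair $\bp,\bq$.

If there is such a pair, then $H$ is optimal, because~\eqref{eq:chain} bounds every margin by $\|\bp-\bq\|$.

Conversely, let $\bz=\bp-\bq$ be a shortest vector in the compact convex set $K=\conv(X_+)-\conv(X_-)$.
It is non-zero by~\eqref{eq:chain}.
For $\bv\in K$, the quadratic $\|\bz+t(\bv-\bz)\|^2$ attains its minimum over $0\le t\le1$ at $t=0$, so $\bz\cdot\bv\ge\|\bz\|^2$.
Letting $\bv$ range over $X_+-X_-$ gives $\mu(\bz/\|\bz\|)\ge\|\bz\|$.
If $H$ is optimal, it follows that $\mu(\bw)\ge\|\bp-\bq\|$, and equality holds throughout~\eqref{eq:chain}.
\end{proof}

The proof also shows that the optimal hyperplane exists and is unique: the direction $\bz/\|\bz\|$ attains the bound $\|\bz\|$, and equality in~\eqref{eq:chain} forces $\bw=\bz/\|\bz\|$.
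We refer to its support vectors as the support vectors of $X$.

\begin{remark}
Some separation argument, such as the closest-point step above, is unavoidable, because Theorem~\ref{thm:main} implies that disjoint polytopes can be separated.
Indeed, let $A,B\subseteq\R^{n-1}$ be finite non-empty sets with disjoint convex hulls, and take $X_+=A\times\{1\}$ and $X_-=B\times\{0\}$.
The horizontal separating hyperplane has margin $1$ and no Radon point.
Hence some unit vector $(\bv,t)$ has margin greater than $1$, which gives $\bv\cdot(\mathbf{a}-\mathbf{b})>1-t\ge0$ for all $\mathbf{a}\in A$ and $\mathbf{b}\in B$.
\end{remark}

\section{Support vectors for points in general position}

In Section~\ref{ssec:def} we recall the general position hypothesis of~\cite{AFS}.
In Section~\ref{ssec:weights} we show that it rules out zero weights, and in Section~\ref{ssec:consequences} we deduce the refinements of Theorem~\ref{thm:main}.

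\subsection{Strong general position}\label{ssec:def}

\begin{definition}[{\cite[Definition~5.1]{AFS}}]
A finite set $X\subseteq\R^n$ is in \emph{strong general position} when it has the following properties.
\begin{enumerate}
\item[$(i)$] Each $k$-flat with $0\le k\le n-1$ meets $X$ in at most $k+1$ points.
\item[$(ii)$] Disjoint flats spanned by points of $X$ share no non-zero direction vector.
\item[$(iii)$] Suppose $A,B\subseteq X$ are non-empty, each is affinely independent, and their affine spans $U,V$ are disjoint.
If $\bv$ is the shortest vector from $V$ to $U$, then the hyperplane through $U$ with normal $\bv$ meets $X$ only in $A$.
\end{enumerate}
\end{definition}

This property is generic~\cite[Theorem~5.3]{AFS}, a separate fact that we neither use nor reprove.

\subsection{The weights of a Radon point}\label{ssec:weights}

Let $X$ be linearly separable, let $H$ be its optimal hyperplane, with unit normal $\bw$, and let $I\subseteq\{1,\ldots,m\}$ index the support vectors.
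Consider the following system in real unknowns $(\alpha_i)_{i\in I}$:
\begin{equation}\label{eq:weights}
\sum_{\bx_i\in C_+}\alpha_i=1,\qquad
\sum_{\bx_i\in C_-}\alpha_i=1,\qquad
\sum_{i\in I}\alpha_iy_i\bx_i\ \text{ is a multiple of }\bw.
\end{equation}
The last condition says that $n-1$ coordinates orthogonal to $\bw$ vanish, so~\eqref{eq:weights} consists of $n+1$ linear equations.
Write
\[
\bp_\alpha=\sum_{\bx_i\in C_+}\alpha_i\bx_i
\qquad\text{and}\qquad
\bq_\alpha=\sum_{\bx_i\in C_-}\alpha_i\bx_i.
\]
By definition, the Radon points of $H$ are the points $\rho(\bp_\alpha)=\rho(\bq_\alpha)$, where $\alpha$ is a non-negative solution of~\eqref{eq:weights}.
Theorem~\ref{thm:main} provides at least one such solution.

\begin{lemma}\label{lem:positive}
If $X$ is in strong general position, then every non-negative solution of~\eqref{eq:weights} has $\alpha_i>0$ for all $i\in I$.
\end{lemma}

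\begin{proof}
Let $U\subseteq H_+$ and $V\subseteq H_-$ be the affine spans of the points of positive weight in the two classes.
Choose affine bases $A$ of $U$ and $B$ of $V$ from among those points.
The vector $\bp_\alpha-\bq_\alpha$ goes from $V$ to $U$ and is perpendicular to both walls, so it is the shortest vector from $V$ to $U$.
Condition~$(iii)$ now says that $H_+$ meets $X$ only in $A$.
With the roles exchanged, it says that $H_-$ meets $X$ only in $B$.
Thus every support vector has positive weight.
\end{proof}

\subsection{Uniqueness, stability, and the number of support vectors}\label{ssec:consequences}

We obtain the uniqueness of the Radon point and the bound on the number of support vectors together.

\begin{theorem}[{\cite[Lemma~5.4 and Theorem~5.7]{AFS}}]\label{thm:unique}
Let $X\subseteq\R^n$ be linearly separable and in strong general position.
Then a separating hyperplane is optimal if and only if it has exactly one Radon point.
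Moreover, $X$ has at most $n+1$ support vectors.
\end{theorem}

\begin{proof}
Let $\alpha$ be a non-negative solution of~\eqref{eq:weights}, and suppose that $\beta\ne\alpha$ is another real solution.
The entries of $\beta-\alpha$ sum to zero, so one of them is negative.
Increase $t$ from $0$ until an entry of $\alpha+t(\beta-\alpha)$ first vanishes.
The result is a non-negative solution with a zero entry, contrary to Lemma~\ref{lem:positive}.

So~\eqref{eq:weights} has exactly one real solution.
Hence the optimal hyperplane has exactly one Radon point, and the number $|I|$ of unknowns is at most the number $n+1$ of equations.
Every other separating hyperplane has no Radon point, by Theorem~\ref{thm:main}.
\end{proof}

Next we prove stability, by applying the same lemma to a limit of weights.

\begin{theorem}[{\cite[Theorem~5.6]{AFS}}]\label{thm:stable}
Let $X\subseteq\R^n$ be linearly separable and in strong general position.
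There is a $\delta>0$ such that, if each point is moved by at most $\delta$, then the data remain linearly separable and the support vectors keep the same index set $I$.
\end{theorem}

\begin{proof}
The quantities $h_+$, $h_-$, and $\mu$ are jointly continuous in the data points and the unit vector.
In particular, small perturbations of $X$ are linearly separable.

Suppose that no $\delta$ works.
As there are finitely many index sets, there is a sequence of linearly separable perturbations $X^k\to X$ whose support vectors all have the same index set $J\ne I$.
Let $\bw^k$ be the optimal unit normal for $X^k$, and let $\alpha^k\in[0,1]^J$ solve the system~\eqref{eq:weights} for $X^k$.
These weights exist by Theorem~\ref{thm:main}, which needs no general position.
After passing to a subsequence, we may assume that $\bw^k\to\bw'$ and $\alpha^k\to\alpha$.

On $X^k$, the margin of $\bw^k$ is at least that of $\bw$.
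So on $X$, the margin of $\bw'$ is at least that of $\bw$, and therefore $\bw'=\bw$.
The points indexed by $J$ lie on the walls for every $k$, hence also in the limit, and so $J\subseteq I$.
Finally, the conditions~\eqref{eq:weights} pass to the limit, so $\alpha$, extended by zero on $I\setminus J$, is a non-negative solution for $X$.
Lemma~\ref{lem:positive} gives $J=I$, a contradiction.
\end{proof}

It remains to realize each number of support vectors.
We use the regular simplex, which is the alternative example suggested in~\cite[Appendix~A]{AFS}.

\begin{theorem}[{\cite[Theorem~5.8]{AFS}}]
Let $i,j\ge1$ with $i+j\le n+1$.
Some linearly separable set in $\R^n$ is in strong general position and has exactly $i$ positive and $j$ negative support vectors.
\end{theorem}

\begin{proof}
Identify $\R^n$ isometrically with the hyperplane of $\R^{n+1}$ on which the coordinates sum to $1$, and let $X$ consist of $i+j$ standard basis vectors.
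These are affinely independent, which gives $(i)$.
Let $A,B\subseteq X$ be disjoint and non-empty.
Direction vectors of their affine spans are supported on disjoint sets of coordinates, which gives $(ii)$.
Let $\bv$ be the centroid of $A$ minus the centroid of $B$.
For $\bx\in X$,
\[
\bv\cdot\bx=
\begin{cases}
1/|A|&\text{if }\bx\in A,\\
-1/|B|&\text{if }\bx\in B,\\
0&\text{otherwise.}
\end{cases}
\]
Thus $\bv$ is perpendicular to both affine spans, so it is the shortest vector between them.
The hyperplane $\bv\cdot\bx=1/|A|$ meets $X$ only in $A$, which gives $(iii)$.

Now split $X$ into classes $A=X_+$ and $B=X_-$ of sizes $i$ and $j$.
By the same formula, $\bv$ is normal to a separating hyperplane whose walls contain all of $X$.
The two centroids project to a common Radon point, so this hyperplane is optimal by Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}

We have proved the Radon point criterion of~\cite{AFS} from the equality case of~\eqref{eq:chain}.
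Uniqueness, stability, and the bound $n+1$ then came from the absence of zero weights in~\eqref{eq:weights}.
We close with a remark on how much general position is needed, and with two questions.

\begin{remark}
Theorems~\ref{thm:unique} and~\ref{thm:stable} use strong general position only through the conclusion of Lemma~\ref{lem:positive}.
That conclusion is also necessary for stability.
If a non-negative solution has $\alpha_i=0$, move $\bx_i$ to $\bx_i+\varepsilon y_i\bw$ for a small $\varepsilon>0$.
The walls and this Radon point remain, so $H$ is still optimal, but $\bx_i$ is no longer a support vector.
Hence the support vectors are stable if and only if every non-negative solution of~\eqref{eq:weights} is positive.
In particular, stability alone implies that the Radon point is unique and that there are at most $n+1$ support vectors.
\end{remark}

\begin{question}
Our proof of Theorem~\ref{thm:stable} gives no value for $\delta$.
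How efficiently can the supremum of the admissible values be computed from $X$?
\end{question}

\begin{question}
Soft-margin SVMs correspond to closest points of reduced convex hulls, in which the weights are also bounded above~\cite{BB}.
Which general position hypothesis gives an analogue of Lemma~\ref{lem:positive} in that setting?
\end{question}

\end{document}
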